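# The Value of a Market-Size Forecast in Budget-constrained, Capacitated Hub Location

Claude

*Autonomous unpublished manuscript*

This paper studies how much coverage is lost when fixed-wireless hubs are installed before the size of the market is known. We use the model of Bollapragada, Li and Rao with arbitrary line-of-sight data, and we assume that every scenario is a multiple of one known demand profile. For identical hubs, we prove that a perfect forecast raises the optimal expected coverage by at most 25%, and that this constant is sharp. For any given fleet of hubs, with unequal capacities allowed, we present a polynomial-time greedy algorithm that uses no forecast. At every market size it covers at least $1-\frac1e$ of what the same fleet could cover if placed with hindsight. Unless P = NP, this ratio cannot be improved even when the market size is known. For identical hubs, a single installation order attains the ratio $\frac35$ for all budgets and market sizes at once. A forecast is worth more when equipment must also be chosen: with $H$ hub types, the worst-case gain is a factor between $H$ and $\frac54H$.

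(*Fixed-wireless networks; capacitated maximum coverage; value of perfect information; stochastic programming; greedy approximation algorithms.*)

---

## 1. Introduction

A fixed-wireless provider places its rooftop hubs before it has subscribers. Census data indicate how the potential demand is spread over buildings. They say much less about how many customers will sign up, or how much bandwidth each will use some years later. Bollapragada, Li and Rao (2006), hereafter BLR, identify this uncertainty about market size as a central feature of the business. They represent it by demand scenarios, and their algorithm takes the scenarios and their probabilities as input.

Market size affects where hubs belong. In a small market, capacity is plentiful and the hubs should be spread out to reach many buildings. In a large market, capacity is scarce and the hubs should be stacked where demand is dense. A placement that is optimal for one market size can be arbitrarily poor for another (Example 3). We therefore ask how much a forecast of market size can be worth, and whether hubs can be placed well without one.

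We consider scenarios that are arbitrary multiples of a known demand profile. Our contributions are:

1. A sharp bound on the value of a perfect forecast. For identical hubs, a planner who learns the scenario in advance covers at most $\frac54$ times the optimum of the stochastic program. If scenarios are nonnegative combinations of $m$ profiles, the worst-case factor lies between $m$ and $m+\frac1{4m}$ (Theorem 4).

2. A greedy algorithm that places any given fleet without a forecast. It is within $1-\frac1e$ of the best placement of that fleet at every market size simultaneously (Theorem 9).

3. An installation order for identical hubs that depends on neither the budget, the hub capacity nor the market size. Each of its prefixes is within $\frac35$ of the best placement of as many hubs (Theorem 12).

4. A contrast between siting and purchasing. When the planner chooses among $H$ hub types, the worst-case value of a forecast is a factor between $H$ and $\frac54H$ (Corollary 8).

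Section 2 discusses earlier work and Section 3 states the model. Section 4 contains the results, and Section 5 lists open questions. The longer proofs are in Appendix A.

## 2. Literature Review

BLR analyze a greedy heuristic by adapting the budgeted maximum coverage results of Khuller, Moss and Naor (1999). They obtain the ratio $1-\frac1e$ in special cases and a data-dependent ratio in general. Expected coverage is a monotone submodular function of the installed hubs, so general methods also apply. Sviridenko (2004) gives the ratio $1-\frac1e$ under a budget, and Calinescu *et al* (2011) give it for placing a given fleet. Without enumeration, the better of the two usual greedy rules has ratio about 0.4294 for general submodular objectives (Baliga, Xie and Byju 2026). Feige (1998) shows that, for every $\epsilon>0$, approximating maximum coverage within $1-\frac1e+\epsilon$ is NP-hard.

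All of these algorithms need the scenarios, and all are compared with the best single placement for those scenarios. For proportional scenarios and a given fleet, Theorem 9 keeps the optimal ratio without seeing the scenarios. It also replaces the benchmark by the hindsight optimum of each scenario.

The expected value of perfect information is a classical quantity (Avriel and Williams 1970). Drezner and Wesolowsky (1980) evaluate it in a simple facility location model with random weights. We know of no earlier distribution-free worst-case ratio for it in capacitated covering.

Solutions that are good for many objectives at once are studied by Goel and Meyerson (2006). The prefixes of the ordinary greedy algorithm are good for all budgets when there are no capacities (Nemhauser, Wolsey and Fisher 1978). Committee elections raise related questions. Brill *et al* (2024) study apportionment with approval sets, which resembles placing several hubs on one building. Elkind *et al* (2021) find a factor of $\frac43$ for the coverage lost by imposing a proportionality axiom.

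We borrow three ideas. Greedy selection with a quota on each step is used for Monroe's voting rule by Skowron, Faliszewski and Slinko (2015). Our quotas are the lexicographically optimal base of Fujishige (1980) for a symmetric polymatroid. Our installation order uses a divisor method of apportionment (Balinski and Young 1982).

## 3. Problem Modeling

There are $N$ buildings. A hub on building $j$ can serve the buildings in a set $A_j$, determined by range and line of sight, and $B_i=\{j: i\in A_j\}$. We assume nothing about these sets. A hub of type $h\in\{1,\dots,H\}$ has cost $C_h>0$ and capacity $D_h>0$, and the budget is $R$. As in BLR, a building may host several hubs and its demand may be split among hubs.

A *fleet* is a list of hubs, and a *placement* $S$ puts each hub of a fleet on a building. For a demand vector $d\ge0$, let $Q(S,d)$ be the largest total demand that can be assigned to hubs in range without exceeding their capacities.

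There are finitely many scenarios $\omega$, with probabilities $p_\omega$ and demands $d(\omega)$. Time periods can be treated as further scenarios (BLR, Property 2). We compare

$$cg(\mathrm{OPT})=\max_S E_\omega\, Q(S,d(\omega))\qquad\text{and}\qquad cg(\mathrm{WS})=E_\omega \max_S Q(S,d(\omega)),$$

where $S$ ranges over placements of cost at most $R$. The first is the optimal value of BLR's problem **L1**. The second is the *wait-and-see* value, earned by a planner with a perfect forecast.

The scenarios are *proportional* if $d(\omega)=\theta_\omega d$ for a known *profile* $d$ and *market sizes* $\theta_\omega>0$. More generally, they have *$m$ profiles* if $d(\omega)=\sum_{s=1}^m\theta_{s\omega}d^s$ with all $\theta_{s\omega}\ge0$. For example, voice and data demand that grow at separate rates give $m=2$. To avoid trivial cases, we assume that each profile has some positive demand within range of some building.

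A *load vector* of a placement is obtained by assigning all or part of the profile $d$ to hubs in range, ignoring capacities. Its entry $\ell_r$ is the amount given to hub $r$. When a fleet is fixed, $Q^*(\theta)$ denotes the maximum of $Q(S,\theta d)$ over the placements of that fleet.

## 4. Solution Approach and Analysis

We begin with two elementary properties. We then bound the value of a forecast, and finally give two algorithms that work without one.

### 4.1 Model Properties

**Property 1** *(i) If hub $r$ of $S$ has capacity $D_r$, then $Q(S,\theta d)$ is the maximum of $\sum_r\min(D_r,\theta\ell_r)$ over the load vectors of $S$.*

*(ii) Let $S+S'$ denote the placement containing the hubs of both $S$ and $S'$. Then*

$$Q(S+S',d+d')\ge Q(S,d)+Q(S',d'),$$
$$Q(S,d+d')\le Q(S,d)+Q(S,d'),\qquad Q(S+S',d)\le Q(S,d)+Q(S',d).$$

**Proof.** For (i), multiply the share of hub $r$ by $\min(\theta,D_r/\ell_r)$. Conversely, divide an optimal assignment by $\theta$. For (ii), add two assignments, or split one assignment by demand or by hub. ■

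Let $U(r)$ be the linear programming bound for covering the profile with $r$ uncapacitated hubs:

$$U(r)=\max\Big\{\sum_i d_iz_i:\ 0\le z_i\le1,\ \ z_i\le\sum_{j\in B_i}x_j,\ \ \sum_jx_j\le r,\ \ x\ge0\Big\}.$$

This function is concave and nondecreasing, with $U(0)=0$. Any $r$ hubs cover at most $\theta U(r)$ of the demand $\theta d$.

**Property 2** *Suppose that a total amount $G$ of the profile has been assigned, in any way. For every $r\ge1$, some building has at least $(U(r)-G)/r$ unassigned demand in its range.*

**Proof.** Let $u_i\le d_i$ be the assigned amounts and let $(x,z)$ attain $U(r)$. Then $\sum_jx_j\sum_{i\in A_j}(d_i-u_i)\ge\sum_i(d_i-u_i)z_i\ge U(r)-G$, while $\sum_jx_j\le r$. ■

We call buildings *isolated* if $A_j=\{j\}$ for all $j$. The next example shows the risk of planning for one market size.

**Example 3** *Take $k$ hubs of capacity $k^2$ and $k$ isolated buildings with profile $(k^2,1,\dots,1)$. For $\theta=1$, the optimal placement and the greedy placement both put one hub on each building. For $\theta=k$ this covers less than $2k^2$, whereas stacking all hubs on the first building covers $k^3$.*

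### 4.2 The Value of a Perfect Forecast

**Theorem 4** *Suppose that there is one hub type and that the scenarios have $m$ profiles. Then*

$$cg(\mathrm{WS})\le\Big(m+\frac1{4m}\Big)\,cg(\mathrm{OPT}).$$

*For proportional scenarios ($m=1$), the factor $\frac54$ is best possible. For every $m$, there are instances with ratio $m$.*

The upper bound follows from the next lemma, which is proved in Appendix A. Fix one profile $d$, one capacity $D$, and a random market size $\theta\ge0$ with finitely many values. Let $F(y)$ be the best expected coverage achievable with $y$ hubs placed in advance. Extend $F$ linearly between consecutive integers.

**Lemma 5** *For positive integers $k$ and $m$,*

$$E\max_{|S|=k}Q(S,\theta d)\le\Big(m+\frac1{4m}\Big)F(k/m).$$

**Example 6** *Take $k$ hubs of capacity $2k$ and $k$ isolated buildings with profile $(2k,1,\dots,1)$. Let $\theta=k$ with probability $\frac1{k+1}$, and $\theta=1$ otherwise. It is never better to leave the first building empty or to put two hubs on another building. With $y\ge1$ hubs on the first building, the two scenarios yield $k(k+y)$ and $3k-y$. The expected coverage is $\frac{4k^2}{k+1}$ for every $y$. A planner with a forecast takes $y=k$ or $y=1$ as appropriate, and obtains $\frac{k(5k-1)}{k+1}$. The ratio is $\frac54-\frac1{4k}$.*

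**Proof of Theorem 4.** Let $k$ be the number of affordable hubs, and let $F_s$ be the function $F$ for profile $s$. Give each profile $\lfloor k/m\rfloor$ hubs, and give the remaining hubs to distinct profiles chosen uniformly at random. Place each group optimally for its own profile. Property 1(ii) gives

$$cg(\mathrm{OPT})\ge\sum_sF_s(k/m),\qquad cg(\mathrm{WS})\le\sum_sE\max_{|S|=k}Q(S,\theta_sd^s).$$

Lemma 5 now yields the upper bound, and Example 6 shows that it is sharp for $m=1$. For the ratio $m$, take one hub and $m$ isolated buildings, exactly one of which, chosen uniformly, has unit demand. ■

The last instance also shows that no constant bound holds for unrestricted scenarios. For proportional scenarios, Theorem 4 has a form that involves no probabilities on the market size.

**Corollary 7** *For every profile and every fleet of identical hubs, there is a random placement $S$ such that $E\,Q(S,\theta d)\ge\frac45Q^*(\theta)$ for all $\theta>0$. The constant $\frac45$ is best possible.*

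**Proof.** Fix a finite set of market sizes and consider the zero-sum game with payoff $Q(S,\theta d)/Q^*(\theta)$. Given a mixed strategy $\pi$ over market sizes, apply Theorem 4 with probabilities proportional to $\pi_\theta/Q^*(\theta)$. This gives a placement with expected payoff at least $\frac45$. By the minimax theorem, one random placement works for the whole finite set. There are finitely many placements, so compactness extends this to all $\theta$. A larger constant would contradict Example 6. ■

The 25% bound depends on the equipment being fixed.

**Corollary 8** *With $H$ hub types and proportional scenarios, $cg(\mathrm{WS})\le\frac54H\,cg(\mathrm{OPT})$. The ratio can be arbitrarily close to $H$.*

**Proof.** Split the placement chosen in each scenario by type. By Property 1(ii), $cg(\mathrm{WS})$ is at most the sum of the wait-and-see values of the $H$ problems that spend the whole budget on one type. Each of these is at most $\frac54cg(\mathrm{OPT})$.

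For the lower bound, take an integer $t\ge2$ and set $C_h=t^h$, $D_h=t^{2h}$ and $R=t^H$. Use $R$ isolated buildings with unit profile. Let $\theta=D_h$ with probability $\kappa t^{-h}$, where $\kappa$ normalizes the probabilities. Buying only type $h$ in scenario $h$ gives $cg(\mathrm{WS})\ge\kappa HR$. A hub of type $g$ covers in expectation at most

$$\kappa\sum_ht^{-h}\min(t^{2g},t^{2h})=\kappa\sum_ht^{g-|g-h|}\le\kappa C_g\,\frac{t+1}{t-1}.$$

Hence $cg(\mathrm{OPT})\le\kappa R\frac{t+1}{t-1}$. Let $t\to\infty$. ■

### 4.3 A Greedy Algorithm That Needs No Forecast

Theorem 4 compares optimal values that are NP-hard to compute. We now give an efficient algorithm, which also handles unequal capacities. Index the hubs of the fleet so that $D_1\ge\dots\ge D_k$, and let $P_r=D_1+\dots+D_r$.

**Step 1 (quotas):** Form the lower convex hull of the points $(P_r,U(r))$, $r=0,\dots,k$. Let $\rho_r$ be its slope on $[P_{r-1},P_r]$. The quota of hub $r$ is $\ell_r=\rho_rD_r$.

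**Step 2 (placement):** For $r=1,\dots,k$, put hub $r$ on a building with the most unassigned profile demand in range. Assign this demand to the hub, up to the quota $\ell_r$. Let $q_r$ be the amount assigned.

The algorithm solves $k$ linear programs, and its running time is polynomial in $k$ and the input size.

**Theorem 9** *For every profile and every fleet, the placement $S$ found above satisfies*

$$Q(S,\theta d)\ge\Big(1-\frac1e\Big)Q^*(\theta)\qquad\text{for all }\theta>0.$$

*Unless P = NP, no polynomial-time algorithm guarantees a larger constant, even for identical hubs and a known $\theta$.*

The theorem rests on two lemmas, both proved in Appendix A. The first shows that one vector of quotas bounds the optimum at every market size. The second shows that the greedy step fills enough of these quotas. Write $L_r=\ell_1+\dots+\ell_r$ and $G_r=q_1+\dots+q_r$.

**Lemma 10** *The quotas satisfy $\ell_1\ge\dots\ge\ell_k>0$ and $L_r\le U(r)$ for all $r$. Moreover, $Q^*(\theta)\le\sum_r\min(D_r,\theta\ell_r)$ for all $\theta>0$.*

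**Lemma 11** *$G_r\ge(1-\frac1e)L_r$ for every $r$.*

**Proof of Theorem 9.** Fix $\theta$ and put $w_r=\min(\theta,1/\rho_r)$. The slopes $\rho_r$ are nondecreasing, so the weights $w_r$ are nonincreasing. Since $q_r\le\rho_rD_r$, we have $\min(D_r,\theta q_r)\ge w_rq_r$. Property 1(i), followed by summation by parts and Lemma 11, gives

$$Q(S,\theta d)\ge\sum_rw_rq_r\ge\Big(1-\frac1e\Big)\sum_rw_r\ell_r=\Big(1-\frac1e\Big)\sum_r\min(D_r,\theta\ell_r).$$

Now apply Lemma 10. The hardness follows from Feige (1998), because the problem contains maximum coverage when capacities exceed the total demand. ■

The proof uses the same shares of the profile at every market size, scaled to fit each hub. The guarantee therefore holds without moving any demand from one hub to another.

Theorem 9 also applies to **L1** when $H$ is fixed and the number of affordable hubs is polynomially bounded. Running the algorithm on every affordable fleet produces a polynomial list of placements without any forecast. For every set of proportional scenarios, some member of the list achieves $(1-\frac1e)\,cg(\mathrm{OPT})$. The scenarios are needed only to decide which fleet to buy.

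### 4.4 An Installation Order for All Budgets

BLR propose installing hubs in stages as an extension of their model. The final budget may then be as uncertain as the market. For identical hubs, the following rule needs neither. Let $\sigma=\frac{18}5$.

**Step 1 (territories):** Repeatedly choose a building with the most unassigned profile demand in range, and assign all of that demand to it. Stop when no more can be assigned. Let $g_1\ge g_2\ge\cdots$ be the sizes of the resulting territories.

**Step 2 (order):** Give the first hub on the building of territory $j$ the priority $g_j$. For $y\ge1$, give its $(y+1)$-th hub the priority $g_j/(\sigma y)$. Install hubs in nonincreasing order of priority.

**Theorem 12** *Let $S_k$ consist of the first $k$ hubs in this order. For every $k$, every common capacity $D$ and every $\theta>0$,*

$$Q(S_k,\theta d)\ge\frac35\min\big(kD,\theta U(k)\big)\ge\frac35\,Q^*(\theta).$$

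The numerical part of the argument is the following lemma, proved in Appendix A.

**Lemma 13** *Let $\lambda>0$, and let $X$ be a random variable with values in $[\lambda,\sigma\lambda]$. If $E[X\mathbf 1_{X>t}]\ge1-t$ for all $t\in[\lambda,\sigma\lambda/2)$, then $E\min(1,X)\ge\frac35$.*

**Proof of Theorem 12.** Scale the profile so that $U(k)=k$. Let $\lambda$ be the priority of hub $k+1$, and divide each territory equally among its hubs in $S_k$.

A territory with $y\ge1$ hubs has $g_j/(\sigma y)\le\lambda$, so every load is at most $\sigma\lambda$. If $y=1$, the load is at least $\lambda$. If $y\ge2$, then $g_j\ge\sigma\lambda(y-1)$, so each load is at least $\sigma\lambda/2$. Territories without a hub have $g_j\le\lambda$.

Let $X$ be the load of a uniformly random hub of $S_k$, and let $t\in[\lambda,\sigma\lambda/2)$. Every territory with $g_j>t$ is divided among hubs whose loads exceed $t$. Apply Property 2 at the moment in Step 1 when exactly these territories have been formed. It gives $\sum_{g_j>t}g_j\ge k-kt$, and hence $E[X\mathbf 1_{X>t}]\ge1-t$. By Property 1(i) and Lemma 13,

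$$Q(S_k,\theta d)\ge k\,E\min(D,\theta X)\ge k\min(D,\theta)\,E\min(1,X)\ge\tfrac35\,k\min(D,\theta).\qquad■$$

A provider who follows this order never moves a hub. In every period it is within $\frac35$ of a competitor who has as many hubs, knows the market size, and rebuilds its network from scratch.

## 5. Summary

We measured the value of a market-size forecast in BLR's model when scenarios are multiples of a known profile. For identical hubs, the forecast adds at most 25% to the optimal expected coverage, and this is sharp. For any given fleet, the best ratio attainable in polynomial time can be reached at all market sizes with no forecast at all. The forecast can be worth a large factor only when hub types have to be chosen.

The results tolerate errors in the profile. Suppose that $\theta_\omega d\le d(\omega)\le\kappa\theta_\omega d$ in every scenario. Then each single-profile guarantee holds with a further loss of a factor $\kappa$, since $Q$ is monotone and $Q(S,\kappa d)\le\kappa Q(S,d)$.

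Three questions remain open. (i) We do not know whether the ratio $\frac35$ in Theorem 12 can be raised to $1-\frac1e$. (ii) The exact worst-case value of a forecast is undetermined for $m\ge2$ profiles and for $H\ge2$ hub types. (iii) Our proofs place several hubs on one building, as BLR allow, and do not cover limits on roof space.

## A. Appendix: Proof of Results

**Proof of Lemma 5:** Put $n=k/m$. Scenarios with $\theta=0$ contribute nothing, and we may assume $F(n)>0$. Let $\mu$ be the measure with mass $p_\omega\theta_\omega$ at the point $D/\theta_\omega$, for each remaining scenario. Define

$$\phi(x)=\int\min(x,c)\,d\mu(c)=E\min(D,\theta x).$$

This function is concave and piecewise linear. It increases strictly from $\phi(0)=0$ until it reaches its final value $\phi(\infty)$. By Property 1(i), a placement with load vector $\ell$ has expected coverage at least $\sum_r\phi(\ell_r)$.

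Let $n\,v(c)$ be the maximum of $\sum_r\min(\ell_r,c)$ over all load vectors of $k$ hubs, and let $V=v(\infty)$. Then $v(c)\le\min(mc,V)$, and the left side of the lemma equals $n\int v\,d\mu$.

*Step 1: a bound on $V$.* Take a load vector $\ell_1,\dots,\ell_k$ with total $nV$. Replace hub $r$ by $y\ge0$ hubs on the same building that share its load equally. They earn at least

$$W_r(y)=\int\min(\ell_r,yc)\,d\mu(c),$$

which is concave and nondecreasing in $y$. Let $\nu$ be the $\lceil n\rceil$-th largest of all the increments $W_r(y+1)-W_r(y)$. Choosing the $\lfloor n\rfloor$ or the $\lceil n\rceil$ largest increments and interpolating gives

$$F(n)\ge n\nu+\sum_r\max_{y\in\mathbb Z_{\ge0}}\big(W_r(y)-y\nu\big).\tag{1}$$

In particular, $F(n)\ge n\nu$. If $\nu\ge\phi(\infty)$, then $n\int v\,d\mu\le nm\,\phi(\infty)\le mF(n)$, and we are done.

Otherwise, define $b$ by $\phi(b)=\nu$. Let $s>0$ be the maximum of $(\phi(x)-\nu)/x$ over $x>0$, attained at $c^*>b$. The line $\nu+sx$ supports $\phi$ at $c^*$, so the slope of $\phi$ is at least $s$ on $[0,c^*)$.

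Write $\ell_r=yc^*+x$ with $y$ an integer and $0\le x<c^*$. Then $W_r(y)\ge y\phi(c^*)$ and $W_r(y+1)\ge y\phi(c^*)+\phi(x)$. The $r$-th term of the sum in (1) is therefore at least

$$ysc^*+(\phi(x)-\nu)^+\ge s(\ell_r-b).$$

It follows that $F(n)/n\ge\nu+s(V-mb)$.

We now normalize. Multiplying $\mu$ by a constant scales both sides of the lemma equally. Replacing $(d,\theta)$ by $(td,\theta/t)$ changes neither side and divides $s$ by $t$. So we may assume that $F(n)=n$ and $s=1$. Then

$$\nu\le1,\qquad V\le mb+1-\nu.\tag{2}$$

*Step 2: splitting the measure.* The right and left slopes of $\phi$ at $c^*$ give $\mu((c^*,\infty))\le1\le\mu([c^*,\infty))$. We can therefore write $\mu=\mu_1+\mu_2$, where $\mu_1$ is supported on $(0,c^*]$ and $\mu_2$ has total mass 1 and is supported on $[c^*,\infty)$. Put

$$\psi(x)=x+\int\min(x,c)\,d\mu_1(c).$$

This function is concave, has slope at least 1, and equals $\phi$ on $[0,c^*]$. From $\phi(c^*)=\nu+c^*$ we get $\int c\,d\mu_1=\nu$. Define $a\in(0,1]$ by $\psi(a)=1$. Then

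$$\int\min(a,c)\,d\mu_1=1-a,\qquad\int(c-a)^+\,d\mu_1=\nu-1+a.\tag{3}$$

By concavity, $\psi(\nu a)\ge\nu=\psi(b)$. Hence $b\le\nu a$, and (2) becomes

$$V\le1-\nu(1-ma).\tag{4}$$

*Step 3: a bound on $v(c)$.* We claim that

$$v(c)\le m\min(a,c)+(1-ma)^+(c-a)^+\qquad\text{for }c\le c^*.\tag{5}$$

This is clear for $c\le a$, so let $a<c\le c^*$. Then $\phi=\psi$ on $[0,c]$. Take a load vector attaining $v(c)$, truncate its entries at $c$, and sort them in nonincreasing order. Give weight 1 to the first $\lfloor n\rfloor$ entries and weight $n-\lfloor n\rfloor$ to the next one. The weighted mean of $\phi(\ell_r)$ is at most $F(n)/n=1$.

Let $u=\ell_{\lceil n\rceil}$ be the smallest entry with positive weight. Then $\phi(u)\le1$, so $u\le a$. Write the weighted mean of the entries as $u+\tau(c-u)$, where $0\le\tau\le1$. Since $\phi$ lies above its chord on $[u,c]$,

$$1\ge(1-\tau)\phi(u)+\tau\phi(c)\ge(1-\tau)\frac ua+\tau(1+c-a).$$

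Equivalently, $(1-\tau)(a-u)\ge a\tau(c-a)$. The remaining weight $k-n=(m-1)n$ lies on entries that are at most $u$. Using $m-\tau\ge m(1-\tau)$, we obtain

$$v(c)\le mu+\tau(c-u)=ma-(m-\tau)(a-u)+\tau(c-a)\le ma+(1-ma)\,\tau(c-a).$$

This proves (5).

*Step 4: conclusion.* Bound $v$ by (4) on $\mu_2$ and by (5) on $\mu_1$. With (3), this gives

$$\int v\,d\mu\le1-\nu(1-ma)+m(1-a)+(1-ma)^+(\nu-1+a).$$

If $ma\ge1$, then $\nu\le1$ shows that the right side is at most $m$. If $ma<1$, the terms in $\nu$ cancel, and the right side equals $m+a-ma^2\le m+\frac1{4m}$. ■

**Proof of Lemma 10:** The height of the hull at $P_r$ is $L_r$. Thus $L_r\le U(r)$, with equality for $r=0$, for $r=k$, and whenever $\rho_r<\rho_{r+1}$. All slopes are positive, because $\rho_1=\min_{r\ge1}U(r)/P_r>0$.

If $\rho_r=\rho_{r+1}$, then $\ell_r\ge\ell_{r+1}$ because $D_r\ge D_{r+1}$. Otherwise $L_r=U(r)$, and the concavity of $U$ gives

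$$\ell_r\ge U(r)-U(r-1)\ge U(r+1)-U(r)\ge\ell_{r+1}.$$

Given $\theta$, let $r$ be the number of indices $t$ with $\theta\rho_t\le1$. Then $L_r=U(r)$. In any placement, the first $r$ hubs cover at most $\theta U(r)$, and the others cover at most their capacities. Hence

$$Q^*(\theta)\le\theta L_r+P_k-P_r=\sum_t\min(D_t,\theta\ell_t).\qquad■$$

**Proof of Lemma 11:** Let $\Psi(x)=\max_{1\le i\le k}(L_i-x)^+/i$, and let $T_t(x)=x+\min(\ell_t,\Psi(x))$. The function $\Psi$ is nonincreasing and 1-Lipschitz, so each $T_t$ is nondecreasing. Property 2 and $L_i\le U(i)$ give

$$G_t\ge T_t(G_{t-1}),\qquad G_0=0.\tag{6}$$

Fix $r$. We construct a comparison process that grows no faster than (6) and ends at $(1-\frac1e)L_r$. Consider the function $(j,z)\mapsto\ell_je^{-z}$ on $\{1,\dots,r\}\times[0,1]$, with counting measure in $j$ and Lebesgue measure in $z$. Let $\tilde q$ be its nonincreasing rearrangement on $(0,r)$, and put $\tilde G(u)=\int_0^u\tilde q$. Then $\tilde G(r)=(1-\frac1e)L_r$.

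Let $t\le r$ and $t-1<u<t$, and put $\lambda=\tilde q(u)$. Values above $\ell_t$ occur only for $j<t$, on a set of measure at most $t-1$. Hence $\lambda\le\ell_t$.

Next, let $i$ be the number of indices $j\le r$ with $\ell_j>\lambda$. We have $i\ge1$ because $u>0$. Every level set of the function has measure zero, so

$$\tilde G(u)=\sum_{j\le r}\int_0^1\ell_je^{-z}\,\mathbf 1[\ell_je^{-z}>\lambda]\,dz\le\sum_{j\le r}(\ell_j-\lambda)^+=L_i-i\lambda.$$

Therefore $\lambda\le\Psi(\tilde G(u))\le\Psi(\tilde G(t-1))$.

Integrating these two bounds over $u\in(t-1,t)$ gives $\tilde G(t)\le T_t(\tilde G(t-1))$. By (6), the monotonicity of $T_t$ and induction, $G_t\ge\tilde G(t)$ for all $t\le r$. Taking $t=r$ proves the lemma. ■

**Proof of Lemma 13:** The case $\lambda\ge1$ is trivial. The hypothesis with $t=\lambda$ gives $EX\ge1-\lambda$. If $\sigma\lambda\le1$, then $X\le1$ and $E\min(1,X)\ge\frac{13}{18}$. So assume $\frac1\sigma<\lambda<1$.

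Suppose that $\nu$ and $g$ satisfy

$$0\le\nu\le\lambda\le g\le\min(1,\sigma\lambda/2),\qquad\nu+\sigma\lambda(1-\nu/g)\le1.\tag{7}$$

For $x\in[\lambda,\sigma\lambda]$ we then have

$$\min(1,x)\ge\nu+x\Big(1-\frac{\nu}{\min(x,g)}\Big)=\nu+x\Big(1-\frac\nu\lambda\Big)+\int_\lambda^gx\,\mathbf 1_{x>t}\,\frac{\nu}{t^2}\,dt.$$

Indeed, the middle expression equals $x\le1$ when $x\le g$. When $x>g$, it is at most $x$, and it is at most 1 by (7). Taking expectations and using the hypothesis,

$$E\min(1,X)\ge1-\lambda+\nu\Big(2-\frac1g-\ln\frac g\lambda\Big).\tag{8}$$

*Case $\lambda\le\frac5{13}$.* Take $g=\sigma\lambda/2$ and $\nu=\sigma\lambda-1$, which satisfy (7). Put $u=\sigma\lambda$ and $K=2-\ln1.8$. The right side of (8) equals

$$u\Big(K-\frac5{18}\Big)+\frac2u-1-K\ \ge\ 2\sqrt{2\Big(K-\frac5{18}\Big)}-1-K\ =\ 0.6003\ldots$$

*Case $\lambda>\frac5{13}$.* Put $z=\frac{1-\lambda}{\sigma\lambda}$, so that $0<z<\frac49$ and $z\le1-\lambda$. Take $\nu=\lambda$ and $g=\lambda/(1-z)$, which satisfy (7). Since $\lambda=1/(1+\sigma z)$, the right side of (8) equals

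$$\lambda+z+\lambda\ln(1-z)=\tfrac35+\lambda\Lambda(z),\qquad\text{where }\Lambda(z)=0.4-1.16z+3.6z^2+\ln(1-z).$$

On $[0,\frac49]$ we have $\Lambda''\ge7.2-(9/5)^2=3.96$. Also $\Lambda(0.4)=0.512+\ln0.6>0.0011$ and $\Lambda'(0.4)=\frac4{75}$. Hence $\Lambda(z)\ge0.0011-(4/75)^2/7.92>0$ on this interval. ■

## References

[1] M. Avriel and A.C. Williams, *The value of information and stochastic programming*, Operations Research, **18**, 1970, 947-954.

[2] K. Baliga, A. Xie and A. Byju, *Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$*, arXiv:2611.13575, 2026.

[3] M.L. Balinski and H.P. Young, *Fair Representation*, Yale University Press, New Haven, 1982.

[4] R. Bollapragada, Y. Li and U.S. Rao, *Budget-constrained, capacitated hub location to maximize expected demand coverage in fixed-wireless telecommunication networks*, INFORMS Journal on Computing, **18**, 2006, 422-432.

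[5] M. Brill, P. Gölz, D. Peters, U. Schmidt-Kraepelin and K. Wilker, *Approval-based apportionment*, Mathematical Programming, **203**, 2024, 77-105.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, *Maximizing a monotone submodular function subject to a matroid constraint*, SIAM Journal on Computing, **40**, 2011, 1740-1766.

[7] Z. Drezner and G.O. Wesolowsky, *The expected value of perfect information in facility location*, Operations Research, **28**, 1980, 395-402.

[8] E. Elkind, P. Faliszewski, A. Igarashi, P. Manurangsi, U. Schmidt-Kraepelin and W. Suksompong, *The price of justified representation*, arXiv:2112.05994, 2021.

[9] U. Feige, *A threshold of ln n for approximating set cover*, Journal of the ACM, **45**, 1998, 634-652.

[10] S. Fujishige, *Lexicographically optimal base of a polymatroid with respect to a weight vector*, Mathematics of Operations Research, **5**, 1980, 186-196.

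[11] A. Goel and A. Meyerson, *Simultaneous optimization via approximate majorization for concave profits or convex costs*, Algorithmica, **44**, 2006, 301-323.

[12] S. Khuller, A. Moss and J. Naor, *The budgeted maximum coverage problem*, Information Processing Letters, **70**, 1999, 39-45.

[13] G.L. Nemhauser, L.A. Wolsey and M.L. Fisher, *An analysis of approximations for maximizing submodular set functions I*, Mathematical Programming, **14**, 1978, 265-294.

[14] P. Skowron, P. Faliszewski and A. Slinko, *Achieving fully proportional representation: Approximability results*, Artificial Intelligence, **222**, 2015, 67-103.

[15] M. Sviridenko, *A note on maximizing a submodular set function subject to a knapsack constraint*, Operations Research Letters, **32**, 2004, 41-43.
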